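# GENERIC OPENNESS AND THE DIMENSION OF SOLUTION SETS IN MULTIOBJECTIVE OPTIMIZATION WITH ARBITRARY ORDERS

Claude

*Autonomous unpublished manuscript*

Consider $m$ continuous objectives on a closed subset of $\mathbb R^n$, and call a feasible point a solution if it is locally optimal for at least one ordering set or locally satiated preference. We prove that after almost every linear perturbation of the objectives the solutions form a set of Hausdorff dimension at most $2m$, whatever $n$ is. After a suitable random $C^1$ perturbation of arbitrarily small norm, the dimension is almost surely at most $m$. The second bound is optimal whenever $n\ge m$. For linear perturbations the best bound independent of $n$ lies between $m+1$ and $2m$. Both results follow from generic open mapping theorems that assume no smoothness, convexity, tameness or qualification condition. For separable Banach decision spaces, a random linear perturbation almost surely makes the covering dimension of every compact set of solutions at most $2m$.

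*Keywords:* Multiobjective optimization; Generalized order optimality; Preference relations; Open mappings; Generic perturbations; Hausdorff dimension

*Mathematics Subject Classification:* 90C29, 49J53, 28A78

## 1 Introduction

Variational analysis treats multiobjective optimality in great generality [13]. Mordukhovich [12] works with two concepts. The first is *generalized order optimality*, in which the ordering set need not be convex or have interior points. The second is optimality for a *closed preference*. For each he derives a multiplier rule from an extremal principle.

The purpose of a necessary condition is to confine the solutions to a small set. For smooth generic problems with $m$ objectives the multiplier rule does this: the points satisfying it form a set of dimension at most $m-1$ (see Smale [18] and Mather [11]). For nonsmooth data the rule can hold on a set of positive measure under every smooth perturbation (Example 2.4). This leaves a basic question about the concepts of [12]: *is optimality for an arbitrary order restrictive at all?*

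We show that it is. Let $\Omega\subset\mathbb R^n$ be closed and $f\colon\Omega\to\mathbb R^m$ continuous. Collect all points that are locally optimal, in either sense, for *some* order or preference. The Hausdorff dimension of this set is

- at most $2m$ for $f+A$, for almost every matrix $A$ (Theorem 4.2);
- at most $m$ for $f+h$, almost surely, where $h$ is an arbitrarily small random $C^1$ mapping whose law does not depend on the problem (Theorem 5.2).

What we actually estimate is the set of points where the perturbed mapping is not open. The results therefore also give generic open mapping theorems for arbitrary closed-graph multifunctions between Euclidean spaces.

Earlier results of this kind use structure in the data. Ioffe's Sard theorem [8] requires tameness, and the smoothed analysis of Brunsch and Röglin [2] counts Pareto points of integer programs. The closest statement for arbitrary sets is the theorem of Falconer and O'Neil [5] and of Peres and Schlag [15]: almost every projection onto $\mathbb R^m$ of a Borel set of dimension greater than $2m$ has interior points. Their theorem concerns a fixed set. It cannot be applied to our solution set, which is selected by the perturbation itself.

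The same difficulty occurs in the visibility problem, where the order is given by a ray. Orponen and Rutar obtained the sharp planar bound $3/2$, which yields the bound $d-1/2$ in $\mathbb R^d$; see [14, 6]. That bound grows with the ambient dimension, whereas ours do not.

For linear perturbations we adapt the method of Cohen, Pohoata and Zakharov [3] for point–line incidences in the plane. From them we take phase-space boxes of all side ratios, Lipschitz branching functions, and the comparison, going back to Roth, of a counting estimate with a Fourier estimate. See also [4]. Here the method is developed for flats of any codimension and for nonopenness, a property with no prescribed scale. For $C^1$ perturbations the argument is probabilistic. Its covering step is in the tradition of Kahane [9] and uses a concentration scheme like that of Shmerkin and Suomala [17].

Section 2 reduces both solution concepts to nonopenness. Section 3 contains a selection lemma and an incidence estimate. Sections 4 and 5 treat linear and $C^1$ perturbations, respectively, together with lower bounds.

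We write $\dim$ for Hausdorff dimension, $|S|$ for the Lebesgue measure of a set, $B(z,r)$ for a closed ball, and $t^+=\max\{t,0\}$. Dyadic cubes are half-open. The letters $C,c$ denote positive constants that may change from line to line.

## 2 Optimal Solutions and Points of Nonopenness

Let $X$ be a Banach space, $\Omega\subset X$, and $f\colon\Omega\to\mathbb R^m$. We recall the concepts of [12, Section 2].

**Definition 2.1 (optimality for orders and preferences).** *Given $\Theta\subset\mathbb R^m$ with $0\in\Theta$, a point $\bar x\in\Omega$ is* LOCALLY $(f,\Theta)$-OPTIMAL *if, for some neighborhood $U$ of $\bar x$ and some sequence $y_k\to0$,*
$$f(x)-f(\bar x)\notin\Theta-y_k\qquad(x\in\Omega\cap U,\ k\in\mathbb N).\tag{2.1}$$
*A relation $\prec$ on $\mathbb R^m$ is* LOCALLY SATIATED *if each $y$ belongs to the closure of $\{v\mid v\prec y\}$. The point $\bar x$ is* LOCALLY OPTIMAL FOR $\prec$ *if no $x\in\Omega$ near $\bar x$ satisfies $f(x)\prec f(\bar x)$.*

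Closed preferences are locally satiated and almost transitive. We use only local satiation, and only at $f(\bar x)$.

**Definition 2.2 (singular set).** *For a mapping $\Phi$ from a topological space $Z$ to $\mathbb R^m$, let $\Sigma(\Phi)$ be the set of $z\in Z$ such that $\Phi(z)\notin\operatorname{int}\Phi(U)$ for some neighborhood $U$ of $z$.*

**Proposition 2.3 (all orders at once).** *A point of $\Omega$ is locally $(f,\Theta)$-optimal for some $\Theta$ if and only if it belongs to $\Sigma(f)$. Every local optimum for a locally satiated preference belongs to $\Sigma(f)$.*

**Proof.** Since $0\in\Theta$, condition (2.1) gives $f(\bar x)-y_k\notin f(\Omega\cap U)$. Conversely, every point of $\Sigma(f)$ satisfies (2.1) with $\Theta=\{0\}$. For a preference, the values preferred to $f(\bar x)$ come arbitrarily close to $f(\bar x)$ and lie outside $f(\Omega\cap U)$. △

**Example 2.4 (the multiplier rule may exclude nothing).** For $f$ of class $C^1$, the rule of [12, Theorem 4.2] asks for $0\ne y^*\in N(0;\Theta)$ with $-\nabla f(\bar x)^*y^*\in N(\bar x;\Omega)$, where $N$ is the limiting normal cone. Let $\Omega\subset\mathbb R^n$ be a product of Cantor sets of positive length. Each point has arbitrarily small compact, relatively open neighborhoods, on which every linear functional attains a maximum. Hence $N(x;\Omega)=\mathbb R^n$ for all $x\in\Omega$. The rule then holds on all of $\Omega$, for every $C^1$ cost and every $\Theta$ with $N(0;\Theta)\ne\{0\}$.

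For measurability reasons we also use the set
$$\Sigma_c(\Phi):=\{z\in Z\mid \Phi(z)\notin\operatorname{int}\Phi(K)\text{ for every compact }K\subset Z\}.$$
If $\{U_i\}$ is a countable base of $Z$, then
$$\Sigma(\Phi)\subset\bigcup_i\{z\in U_i\mid\Phi(z)\notin\operatorname{int}\Phi(U_i)\}\subset\bigcup_i\Sigma_c(\Phi|_{U_i}).\tag{2.2}$$

## 3 Tools of Measure Theory and Harmonic Analysis

A measure $\lambda$ is *$s$-Frostman* if $\lambda(B(z,r))\le Cr^s$ for all $z$ and $r$. A Souslin set of dimension greater than $s$ carries an $s$-Frostman probability measure, and a set carrying one has dimension at least $s$ [1, Appendix B and Chapter 1]. We also use the Jankov–von Neumann theorem: a Souslin relation between Polish spaces has a universally measurable selection [10, 18.1].

**Lemma 3.1 (selection of Frostman measures).** *Let $W,Z$ be Polish spaces and $\mathbb P$ a Borel probability on $W$. Let $\Phi\colon W\times Z\to\mathbb R^m$ and $\pi\colon Z\to\mathbb R^N$ be continuous, and put $E_\omega:=\Sigma_c(\Phi(\omega,\cdot))$. Then $\{(\omega,z)\mid\omega\in W_0,\ z\in E_\omega\}$ is Borel for some Borel set $W_0$ of full measure. For each $s>0$ there is a measurable set $W_s\subset W_0$ such that:*

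(i) *$W_s$ contains every $\omega\in W_0$ with $\dim\pi(E_\omega)>s$, and $\dim\pi(E_\omega)\ge s$ on $W_s$;*

(ii) *if $\mathbb P(W_s)>0$, then on a Borel set of positive measure there is a Borel family of probabilities $\sigma_\omega$, carried by $E_\omega$, whose images under $\pi$ are $s$-Frostman with a common constant.*

**Proof.** Let $Q\subset\mathbb R^m$ be a closed rational cube. The pairs $(\omega,K)$ with $Q\subset\Phi(\omega,K)$ form a closed subset of the product of $W$ with the Polish space of compact subsets of $Z$. Its projection $W^Q$ is Souslin, hence measurable. Choose a Borel set $W_0$ of full measure that meets each $W^Q$ in a Borel set. Now $z\notin E_\omega$ exactly when $\omega\in W^Q$ and $\Phi(\omega,z)\in\operatorname{int}Q$ for some $Q$. This proves the first assertion.

Consider the pairs $(\omega,\sigma)$ where $\omega\in W_0$ and $\sigma$ is a probability carried by $E_\omega$ with $s$-Frostman image. They form a Borel set [10, 17.25]. Let $W_s$ be its projection. Measures on $\pi(E_\omega)$ lift to $E_\omega$ through a measurable section, so Frostman's lemma gives (i). The selection theorem gives (ii), after restriction to a subset of positive measure. △

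Call a linear subspace $\mathcal A\subset\mathbb R^{m\times n}$ *transversal* if
$$\{A^{\mathsf T}\xi\mid A\in\mathcal A\}=\mathbb R^n\quad\text{for every }\xi\in\mathbb R^m\setminus\{0\}.$$
The space of all matrices is the main example. Fix a transversal $\mathcal A$, identify it with $\mathbb R^D$, and put
$$P_A(x,y):=y+Ax,\qquad(x,y)\in\mathbb R^n\times\mathbb R^m.$$

**Lemma 3.2 (incidences with noninterior values).** *Let $\Gamma\subset\mathbb R^{n+m}$ be compact. Let $\nu$ and $\lambda$ be measures on $\mathcal A\times\mathbb R^m$ and $\Gamma$, respectively, both of mass $\kappa$ and supported within distance $C_0$ of the origin. Denote by $\nu_j,\lambda_j$ the largest masses that they give to dyadic cubes of side $2^{-j}$. Assume that:*

(a) *$w\notin\operatorname{int}P_A(\Gamma)$ for $\nu$-almost all $(A,w)$;*

(b) *for some $s>2m$ and $C_1$, the $\mathcal A$-marginal of $\nu$ has density at most $C_1$, and $\lambda_j\le C_12^{-sj}$ for all $j\ge0$.*

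*Put $e_j:=(2^{(D+2m)j}\nu_j\lambda_j)^{1/2}$. Then for every integer $k\ge0$,*
$$(\nu\otimes\lambda)\big\{|w-y-Ax|\le C_02^{-k}\big\}\le C\kappa\,2^{-mk}\sum_{j\ge0}2^{-(k-j)^+}e_j,\tag{3.1}$$
*where $C$ depends only on $\mathcal A$ and $C_0$.*

**Proof.** Let $\varrho$ be the image of $\nu\otimes\lambda$ under $w-y-Ax$. Take the usual even Littlewood–Paley functions $\psi_j$ on $\mathbb R^m$. Thus $\sum_{j\ge0}\widehat\psi_j=1$, and $\widehat\psi_j$ is supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. We first show that
$$\|\varrho*\psi_j\|_\infty\le C\kappa e_j.\tag{3.2}$$
For $j=0$ this follows from $\kappa\le C\min\{\nu_0,\lambda_0\}$. For $j\ge1$ put
$$F(A,w):=\int\psi_j(w-y-Ax)\,d\lambda(x,y),$$
so that $(\varrho*\psi_j)(v)=\int F(A,w-v)\,d\nu$. The Cauchy–Schwarz inequality and the Sobolev inequality on cubes of side $2^{-j}$ give
$$\|\varrho*\psi_j\|_\infty^2\le C\kappa\nu_j2^{(D+m)j}\sum_{|\iota|\le D+m}\int_{|A|\le C}\int_{\mathbb R^m}\big|2^{-j|\iota|}\partial^\iota F\big|^2dw\,dA.$$
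The Fourier transform in $w$ of $2^{-j|\iota|}\partial^\iota F$ is a sum of boundedly many terms $\chi(\xi)\,\widehat{q\lambda}(A^{\mathsf T}\xi,\xi)$. Here $|\chi|\le C$, the support of $\chi$ lies in that of $\widehat\psi_j$, and $q$ is a polynomial in $x$ bounded by $C$ on $\operatorname{supp}\lambda$.

By transversality and compactness of the unit sphere, the image of Lebesgue measure on $\{|A|\le C\}$ under $A\mapsto A^{\mathsf T}\xi$ has density at most $C|\xi|^{-n}$. By Plancherel's theorem, each double integral above is therefore bounded by a sum of terms
$$C2^{-nj}\int_{|\eta|\le C2^j}|\widehat{q\lambda}(\eta)|^2d\eta\le C2^{mj}\iint e^{-4^j|z-z'|^2}d\lambda(z)\,d\lambda(z')\le C2^{mj}\kappa\lambda_j.$$
This proves (3.2).

By (b), $e_j\le C_12^{-(s-2m)j/2}$. Hence $\varrho$ has the continuous density $\vartheta=\sum_j\varrho*\psi_j$, and Bernstein's inequality yields
$$|\vartheta(v)-\vartheta(0)|\le C\kappa\sum_j\min\{1,2^j|v|\}\,e_j.$$
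Integration over $|v|\le C_02^{-k}$ gives (3.1), provided that $\vartheta(0)=0$.

To prove this, use (a) to choose Borel functions $w_i(A,w)\in\mathbb Q^m\setminus P_A(\Gamma)$ with $|w_i-w|<1/i$. Discard from $\nu$ a mass less than $1/i$ so that $\operatorname{dist}(w_i,P_A(\Gamma))$ is bounded away from zero on the rest. Let $\nu^i$ be the image of the rest under $(A,w)\mapsto(A,w_i)$, and define $\varrho^i$ from $\nu^i$ and $\lambda$.

The $\mathcal A$-marginal of $\nu^i$ still has density at most $C_1$. The proof of (3.2) thus gives $\|\varrho^i*\psi_j\|_\infty\le C\kappa C_12^{-(s-2m)j/2}$ for $j\ge1$, uniformly in $i$. Since $\varrho^i$ vanishes near the origin, $\sum_j(\varrho^i*\psi_j)(0)=0$. Each term tends to $(\varrho*\psi_j)(0)$ as $i\to\infty$, so $\vartheta(0)=0$ by dominated convergence. △

## 4 Multiobjective Problems under Linear Perturbations

The next lemma is the core of this section. It makes no assumption on how the points $(x,y)$ depend on $A$.

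**Lemma 4.1 (thick families reach interior values).** *Let $\mathcal A$ be transversal, $\Gamma\subset\mathbb R^{n+m}$ compact, and $s>2m$. There is no compactly supported probability $\mu$ on $\mathcal A\times\Gamma$ such that $y+Ax\notin\operatorname{int}P_A(\Gamma)$ for $\mu$-almost all $(A,x,y)$ and*
$$\mu\big(S\times B(z,r)\big)\le C|S|\,r^s\quad\text{for all Borel }S\subset\mathcal A\text{ and all }z,r.\tag{4.1}$$

**Proof.** Suppose that $\mu$ exists.

**Step 1: partitions.** For integers $a,b\ge0$, let $A_a$ and $x_b$ be the lower corners of the dyadic cubes of sides $2^{-a}$ and $2^{-b}$ containing $A$ and $x$. Partition the points $\zeta=(A,x,y)$ according to $A_a$, $x_b$, and the dyadic cube of side $2^{-a-b}$ containing $y+A_ax$. Call this partition $\mathcal D_{a,b}$, and write $\mathcal D_{a,b}(\zeta)$ for the cell of $\zeta$. Since $A$ is bounded on $\operatorname{supp}\mu$, (4.1) gives
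$$\mu(R)\le C2^{-Da-sb}\qquad(R\in\mathcal D_{a,b}).\tag{4.2}$$

Let $a'\ge a$ and $b'\ge b$. When $A_{a'}$ and $x_{b'}$ are fixed, $(A_{a'}-A_a)x$ varies by at most $C2^{-a-b'}$. Consequently:

(P) a cell of $\mathcal D_{a',b'}$ meets at most $C$ cells of $\mathcal D_{a,b}$, and a cell of $\mathcal D_{a,b}$ meets at most $2^{C(1+a'-a+b'-b)}$ cells of $\mathcal D_{a',b'}$.

Note also that $\mathcal D_{a,b'}$ refines $\mathcal D_{a,b}$.

**Step 2: the branching function.** If each cell of a partition $\mathcal P$ meets at most $J$ cells of a partition $\mathcal Q$, then summing over the cells of $\mathcal P$ gives
$$\mu\big\{\zeta\mid\mu(\mathcal Q(\zeta))<\varepsilon\mu(\mathcal P(\zeta))/J\big\}\le\varepsilon.\tag{4.3}$$
For a large integer $M$ put $L:=M^6$. On the grid $\{0,M^5,2M^5,\dots,M^7\}^2$ define
$$g_\zeta(a,b):=\lfloor-\log_2\mu(\mathcal D_{a,b}(\zeta))\rfloor.$$
Apply (P) and (4.3), with $\varepsilon=M^{-9}$, to the $O(M^8)$ ordered pairs of comparable grid points. Only finitely many cells of $\mathcal D_{0,0}$ have positive mass. Hence, on a set of measure at least $1/2$, we have $g_\zeta(0,0)\le C$ and
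$$|g_\zeta(a,b)-g_\zeta(a',b')|\le C\big(|a-a'|+|b-b'|+\log M\big).$$
There are $2^{O(M^4\log M)}=2^{o(L)}$ such functions. So $g_\zeta$ equals one function $g_M$ on a set $\Lambda$ with $\mu(\Lambda)\ge2^{-o(L)}$. Put $\mu':=\mu|_\Lambda$.

By the Arzelà–Ascoli argument, there are a subsequence of $M$ and a Lipschitz function $g$ on $[0,\infty)^2$ such that
$$g_M(a,b)=Lg(a/L,b/L)+o(L),$$
uniformly over grid points with $a/L,b/L$ bounded. By (4.2), $g(\alpha,\beta)\ge D\alpha+s\beta$. Comparing with the nearest lower grid point through (P), we also get
$$\mu'(R)\le2^{-Lg(a/L,b/L)+o(L)}\qquad(R\in\mathcal D_{a,b}),\tag{4.4}$$
uniformly over all integers $a,b$ with $a/L,b/L$ bounded.

Put $u(\alpha,\beta):=g(\alpha,\beta)-D\alpha-2m\beta$, so that
$$u(\alpha,\beta)\ge(s-2m)\beta.\tag{4.5}$$
For fixed $\alpha,\beta\ge0$ define
$$\Delta(t):=u(\alpha+t,\beta+t)-u(\alpha,\beta),\qquad S(t):=\tfrac12\big[u(\alpha+t,\beta)+u(\alpha,\beta+t)\big]-u(\alpha,\beta).$$
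Steps 3 and 4 prove that for every $t>0$,
$$\Delta(t)-2S(t)\le-\inf_{\tau\ge0}\big[S(\tau)+(t-\tau)^+\big].\tag{4.6}$$
Let $a,b,k$ be the multiples of $M^5$ nearest to $\alpha L,\beta L,tL$. With a sufficiently large constant $C_0$, we estimate from both sides the quantity
$$I:=2^{mk}\sum_{R\in\mathcal D_{a,b}}(\mu'\otimes\mu')\Big\{(\zeta_1,\zeta_2)\in R\times R\ \Big|\ |y_1-y_2+A_1(x_1-x_2)|\le C_02^{-a-b-k}\Big\}.$$
Here and in Step 3, the subscripts $0,1,2$ label points $\zeta_i=(A_i,x_i,y_i)$.

**Step 3: the lower estimate.** Let $R_1$ range over the common refinement of $\mathcal D_{a,b}$ and $\mathcal D_{a+k,b}$, and let $R_2$ range over $\mathcal D_{a,b+k}$. Suppose that $\zeta_0\in R_1\cap R_2$. Then both cells lie in one cell of $\mathcal D_{a,b}$. Moreover, for $\zeta_1\in R_1$ and $\zeta_2\in R_2$,
$$|y_i-y_0+A_1(x_i-x_0)|\le C2^{-a-b-k},\qquad i=1,2.$$
Indeed, this holds by definition if $A_1$ is replaced by its dyadic corner of level $a+k$ for $i=1$, and of level $a$ for $i=2$. The replacement errors are at most $C2^{-a-k}2^{-b}$ and $C2^{-a}2^{-b-k}$. Subtracting the two estimates shows that all of $R_1\times R_2$ is counted in $I$.

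By the definition of $g_M$ and by (P), at most $C2^{g_M(a+k,b)}$ cells $R_1$ and at most $C2^{g_M(a,b+k)}$ cells $R_2$ meet $\Lambda$. So at least half of the mass of $\mu'$ lies in intersections $R_1\cap R_2$ with
$$\mu'(R_1)\ge c\mu(\Lambda)2^{-g_M(a+k,b)},\qquad\mu'(R_2)\ge c\mu(\Lambda)2^{-g_M(a,b+k)}.$$
Each intersection meets at most $2^{mk}$ cells of $\mathcal D_{a+k,b+k}$, so its $\mu'$-mass is at most $2^{mk-g_M(a+k,b+k)}$. There are therefore at least $\frac12\mu(\Lambda)2^{g_M(a+k,b+k)-mk}$ such pairs. Their products $R_1\times R_2$ are disjoint, whence
$$\begin{aligned}L^{-1}\log_2I&\ge g(\alpha+t,\beta+t)-g(\alpha+t,\beta)-g(\alpha,\beta+t)-o(1)\\&=\Delta(t)-2S(t)-g(\alpha,\beta)-o(1).\end{aligned}\tag{4.7}$$

**Step 4: the upper estimate.** Fix $R\in\mathcal D_{a,b}$ with $\mu'(R)>0$. Let $A_R,x_R,v_R$ be the corners of its three defining cubes, and rescale by
$$\hat A:=2^a(A-A_R),\qquad\hat x:=2^b(x-x_R),\qquad\hat y:=2^{a+b}(y+A_Rx-v_R).$$
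For each $A$,
$$\hat y+\hat A\hat x=2^{a+b}(y+Ax)+\text{a vector independent of }(x,y).\tag{4.8}$$
Let $\nu$ and $\lambda$ be the images of $\mu'|_R$ under $(\hat A,\hat y+\hat A\hat x)$ and $(\hat x,\hat y)$. By (4.8), assumption (a) of Lemma 3.2 holds for the rescaled copy of $\Gamma$. By (4.1) and (4.2), assumption (b) holds with $C_1$ independent of $R$ and $M$.

A dyadic cube of side $2^{-j}$ for $\lambda$ corresponds to a cell of $\mathcal D_{a,b+j}$. A dyadic cube of side $2^{-j}$ for $\nu$ fixes $A_{a+j}$ and, by (4.8), confines $y+A_{a+j}x$ to a set of diameter $C2^{-a-b-j}$. Its preimage thus meets at most $C$ cells of $\mathcal D_{a+j,b}$. For fixed $T$, (4.4) gives
$$e_j\le2^{-L[g(\alpha,\beta)+S(j/L)]+o(L)}\qquad(j\le TL),$$
while $e_j\le C2^{-(s-2m)j/2}$ for all $j$. Apply (3.1) with $\kappa=\mu'(R)$ and sum over $R$. We obtain
$$L^{-1}\log_2I\le\max\Big\{-g(\alpha,\beta)-\inf_{\tau\ge0}\big[S(\tau)+(t-\tau)^+\big],\ -\tfrac12(s-2m)T\Big\}+o(1).$$
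Compare this with (4.7), let $M\to\infty$, and then let $T\to\infty$. This proves (4.6).

**Step 5: choice of $(\alpha,\beta)$.** By the theorems of Rademacher and Fubini, there is $\alpha_0>0$ such that $u$ is differentiable at $(\alpha_0+r,r)$ for almost all $r>0$. Put
$$U(r):=u(\alpha_0+r,r),\qquad U_*(r):=\min_{r'\ge r}U(r').$$
The function $U_*$ is Lipschitz and nondecreasing, and it is unbounded by (4.5). So we may choose such an $r$ with $U_*'(r)>0$. Then $U_*(r')>U_*(r)$ for all $r'>r$, which forces $U(r)=U_*(r)$. At $(\alpha,\beta):=(\alpha_0+r,r)$ we conclude that
$$\Delta(t)>0\ \text{ for all }t>0,\qquad2S'(0)=\Delta'(0)>0.$$
Also, $S(\tau)\to\infty$ as $\tau\to\infty$, by (4.5).

Suppose that $S(\tau)\le0$ for some $\tau>0$. Then $S$ attains its minimum over $[0,\infty)$ at some $t>0$, and (4.6) gives $\Delta(t)\le S(t)\le0$, which is false.

Hence $S>0$ on $(0,\infty)$, and so $S(\tau)\ge c\min\{\tau,1\}$ for some $c\in(0,1]$. For $t\le1$ the right side of (4.6) is then at most $-ct$. The left side is $o(t)$ as $t\downarrow0$. This contradiction proves the lemma. △

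**Theorem 4.2 (generic openness under linear perturbations).** *Let $Z$ be a Polish space, let $p\colon Z\to\mathbb R^n$ and $f\colon Z\to\mathbb R^m$ be continuous, and let $\mathcal A\subset\mathbb R^{m\times n}$ be transversal. Then*
$$\dim\big\{(p(z),f(z))\mid z\in\Sigma(f+Ap)\big\}\le2m\quad\text{for almost every }A\in\mathcal A.$$
*In particular, let $\Omega\subset\mathbb R^n$ be closed and $f\colon\Omega\to\mathbb R^m$ continuous. For almost every $m\times n$ matrix $A$, one set of dimension at most $2m$ contains the local optima of $f+A$ for all ordering sets and all locally satiated preferences.*

**Proof.** Put $\pi:=(p,f)$. Open subsets of $Z$ are Polish, so by (2.2) it suffices to prove that
$$\dim\pi\big(\Sigma_c(f+Ap)\big)\le2m\quad\text{for almost every }A\in\mathcal A.\tag{4.9}$$
Suppose that this fails. Apply Lemma 3.1 on a suitable closed cube in $\mathcal A$. We obtain $s>2m$, a bounded Borel set $W_1$ of positive measure, and probabilities $\sigma_A$ on $\Sigma_c(f+Ap)$, $A\in W_1$, whose images are uniformly $s$-Frostman.

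By tightness, the measure $\int_{W_1}\delta_A\otimes\sigma_A\,dA$ gives positive mass to $\mathcal A\times K$ for some compact $K\subset Z$. Restrict it to that set, map it by $(A,z)\mapsto(A,\pi(z))$, and normalize. With $\Gamma:=\pi(K)$ we have $P_A(\Gamma)=(f+Ap)(K)$, so the resulting measure contradicts Lemma 4.1.

The last assertion follows from Proposition 2.3 with $Z=\Omega$ and $p(x)=x$. △

Now let $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and take $Z=\operatorname{gph}F$. For almost every $A$, the mapping $F+A$ is open at $(x,y+Ax)$ for all $(x,y)\in\operatorname{gph}F$ outside a set of dimension at most $2m$.

Since the bound does not involve $n$, it has a consequence for infinite-dimensional decision spaces, which need not be Asplund.

**Corollary 4.3 (separable Banach decision spaces).** *Let $\Omega$ be a closed subset of a separable Banach space $X$, and let $f\colon\Omega\to\mathbb R^m$ be continuous. Let $x_i^*\in X^*$ separate points and satisfy $\sum\|x_i^*\|<\infty$. Put $Ax:=\sum_i\langle x_i^*,x\rangle a_i$, where the $a_i$ are independent and uniform on $[-1,1]^m$. Almost surely, every compact subset of $\Sigma(f+A)$ has covering dimension at most $2m$.*

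**Proof.** Let $T_n:=(x_1^*,\dots,x_n^*)$, and let $U$ belong to a countable base of $\Omega$. Apply Lemma 3.1 with $Z=U$, $\omega=(a_i)$ and $\pi=T_n$. Fix $s>2m$. For each choice of $(a_i)_{i>n}$, the corresponding section of $W_s$ is null, by (4.9) applied to $f+\sum_{i>n}\langle x_i^*,\cdot\rangle a_i$. Fubini's theorem and (2.2) show that, almost surely, $\dim T_n(\Sigma(f+A))\le2m$ for all $n$.

Let $K\subset\Sigma(f+A)$ be compact. Covering dimension does not exceed Hausdorff dimension [7], so $T_n(K)$ has covering dimension at most $2m$. The diameters of the fibers of $T_n|_K$ tend to zero uniformly. Pulling back fine open covers of $T_n(K)$ therefore gives arbitrarily fine open covers of $K$ of multiplicity at most $2m+1$. △

The following lower bounds use Sawyer's construction of Besicovitch sets [16].

**Example 4.4 (lower bounds).** *If $\dim\mathcal A=m$, there is a compact $\Gamma\subset\mathbb R^{n+m}$ of positive measure such that $P_A(\Gamma)$ has empty interior for every $A\in\mathcal A$.*

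Choose linear mappings $L_k\colon\mathcal A\to\mathbb R^m$, with $\|L_k\|\le k$, having every linear mapping as a cluster point. With the dyadic corners of Step 1, put
$$\psi(A):=\sum_{k\ge1}L_k\big(A_{(k+1)^2}-A_{k^2}\big).$$
Fix a linear mapping $L$, and let $A$ range over a unit dyadic cube. The values $\psi(A)-LA$ lie in $2^{mk^2}$ balls of radius $C2^{-k^2}(\|L_k-L\|+k4^{-k})$. Hence the range of $\psi-L$ is null. Take $LA=Ax$ and apply Fubini's theorem. The Souslin set
$$\{(x,\psi(A)+q-Ax)\mid x\in\mathbb R^n,\ A\in\mathcal A,\ q\in\mathbb Q^m\}$$
is null. Any compact set $\Gamma$ of positive measure in its complement has the required property, because $P_A(\Gamma)$ misses $\psi(A)+\mathbb Q^m$.

This has two consequences.

- For $m=n\in\{1,2,4,8\}$, let $\mathcal A$ consist of the left multiplications in the real numbers, complex numbers, quaternions or octonions. Its nonzero elements are invertible, so it is transversal. Thus the bound $2m$ in the first assertion of Theorem 4.2 is attained for these $m$.
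- For any $m$, take $n=1$ and regard $\Omega:=\Gamma\subset\mathbb R^{m+1}$ as a feasible set with $f=0$. Almost every linear mapping $\mathbb R^{m+1}\to\mathbb R^m$ has the form $BP_A$ with $B$ invertible. All points of $\Omega$ are then optimal for $\Theta=\{0\}$.

Thus, for perturbation by all matrices, the best bound independent of $n$ is $2$ when $m=1$ and lies in $[m+1,2m]$ in general. We do not determine it for $m\ge2$. By the same complement argument, the value $m+1$ would imply that no null set in $\mathbb R^{m+2}$ contains a translate of every two-dimensional plane.

## 5 Multiobjective Problems under Smooth Perturbations

With $C^1$ perturbations the exact bound can be found for every $m$. Put
$$\rho_j:=2^{-j^2},\qquad\sigma_j:=j^{-5}\rho_j\qquad(j\ge1),$$
and call a dyadic cube of side $\rho_j$ a *$j$-cube*. Color the $j$-cubes of $\mathbb R^n$ with $3^n$ colors according to their integer coordinates modulo $3$.

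For each $j$-cube $Q\subset\mathbb R^n$ meeting $B(0,j)$, take a smooth function $\varphi_Q$ with values in $[0,1]$ that equals $1$ on $Q$, vanishes outside the concentric double of $Q$, and satisfies $|\nabla\varphi_Q|\le C/\rho_j$. Let the vectors $\xi_Q\in\mathbb R^m$ be independent, with density proportional to $e^{-|\xi|}$. Define
$$h_j:=\sigma_j\sum_Q\varphi_Q\xi_Q,\qquad h:=\sum_{j\ge1}h_j.$$
There are $2^{O(j^2)}$ cubes at level $j$. By the Borel–Cantelli lemma, almost surely $\max_Q|\xi_Q|\le j^3$ at all large levels $j$. Hence $\sum_j\|h_j\|_{C^1}<\infty$, and $h$ belongs to the space $C_0^1(\mathbb R^n,\mathbb R^m)$ of $C^1$ mappings that vanish at infinity together with their derivatives. Put
$$H(x,y):=y+h(x),\qquad H_j(x,y):=y+\sum_{i<j}h_i(x).$$

Fix a bounded Souslin set $\Gamma\subset\mathbb R^{n+m}$ and $s>m$. Call a $k$-cube $R\subset\mathbb R^{n+m}$ *full* if some measure $\lambda_R$ with compact support in $\Gamma\cap R$ has mass at least $\rho_k^s/2$ and gives mass at most $\rho_j^s$ to every $j$-cube, $j\ge k$. Fix one such measure for each full cube.

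**Lemma 5.1 (images of full cubes contain balls).** *Let $l$ be an integer with $2l(s-m)>3m$, and put $r_k:=\sigma_{k+l}/2$. Almost surely, for all large $k$ and every full $k$-cube $R$, the set $H(\operatorname{supp}\lambda_R)$ contains a closed ball of radius $r_k$.*

**Proof.** Put
$$M_j(w,r):=\lambda_R\{z\mid|H_j(z)-w|\le r\},\qquad\theta_j:=2^{3mj}\rho_j^s.$$
We claim that almost surely, for all large $j$, all full cubes $R$ of level less than $j$, and all $w$,
$$M_j(w,\sigma_j)\ge\theta_j\ \Longrightarrow\ M_{j+1}(w,\sigma_{j+1})\ge\theta_{j+1}.\tag{5.1}$$

Condition on the levels below $j$, and assume that $H_j$ is $j$-Lipschitz. Almost surely this holds for all large $j$. Fix a cubic lattice in $\mathbb R^m$ with covering radius $\sigma_{j+1}/2$. Let $v$ be a lattice point such that $Y:=\{z\mid|H_j(z)-v|\le2\sigma_j\}$ has $\lambda_R$-mass at least $\theta_j$. There are at most $2^{O(j^2)}$ such pairs $(R,v)$.

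Choose a color such that the cylinders $Q\times\mathbb R^m$ over $j$-cubes of that color carry at least $3^{-n}\theta_j$ of the mass of $Y$. For these cubes, the variables
$$X_Q:=\lambda_R\big\{z\in Y\cap(Q\times\mathbb R^m)\ \big|\ |H_{j+1}(z)-v|\le\sigma_{j+1}/2\big\}$$
are independent. They are bounded by $Cj^m\rho_j^s$, since $y$ varies by at most $Cj\rho_j$ on $Y\cap(Q\times\mathbb R^m)$.

For $|x|\le j$, the vector $h_j(x)/\sigma_j$ has density at least $c$ on $B(0,3)$. Hence, for large $j$,
$$\mathbb E\sum_QX_Q\ge c(\sigma_{j+1}/\sigma_j)^m\theta_j\ge c2^{mj}\rho_j^s.$$
This exceeds $2\theta_{j+1}=C2^{(3m-2s)j}\rho_j^s$ for large $j$, because $s>m$. By Chernoff's inequality, a sum of independent variables in $[0,b]$ with mean $E$ is less than $E/2$ with probability at most $e^{-E/(8b)}$. So $M_{j+1}(v,\sigma_{j+1}/2)\ge\theta_{j+1}$, except with probability at most $\exp(-c2^{mj}j^{-m})$. These probabilities are summable over $R$, $v$ and $j$. Taking for $v$ a lattice point nearest to $w$ proves (5.1).

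Now let $R$ be a full $k$-cube with $k$ large, and put $j:=k+l$. The set $H_j(R)$ is covered by $C(j\rho_k/\sigma_j)^m$ balls of radius $\sigma_j/2=r_k$. The preimage of one of them has $\lambda_R$-mass at least
$$cj^{-6m}(\rho_k/\rho_j)^{s-m}\rho_j^s\ge cj^{-6m}2^{2kl(s-m)}\rho_j^s\ge\theta_j.$$
Every $w$ in this ball satisfies $M_j(w,\sigma_j)\ge\theta_j$. By (5.1), $M_i(w,\sigma_i)>0$ for all $i\ge j$. Since $H_i\to H$ uniformly and $\operatorname{supp}\lambda_R$ is compact, $w\in H(\operatorname{supp}\lambda_R)$. △

**Theorem 5.2 (generic openness under $C^1$ perturbations).** *For all $n,m$ and $\varepsilon>0$ there is a Borel probability on $\{h\in C_0^1(\mathbb R^n,\mathbb R^m)\mid\|h\|_{C^1}<\varepsilon\}$ with the following property. For every Polish space $Z$ and all continuous $p\colon Z\to\mathbb R^n$ and $f\colon Z\to\mathbb R^m$,*
$$\dim\big\{(p(z),f(z))\mid z\in\Sigma(f+h\circ p)\big\}\le m\quad\text{almost surely}.$$
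*In particular, let $\Omega\subset\mathbb R^n$ be closed and $f\colon\Omega\to\mathbb R^m$ continuous. Almost surely, one set of dimension at most $m$ contains the local optima of $f+h$ for all ordering sets and all locally satiated preferences. If $n\ge m$, there are $\Omega$ and $f$ for which no $C^1$ perturbation gives a smaller dimension.*

**Proof.** The event $\|h\|_{C^1}<\varepsilon$ has positive probability: a far enough tail of the series is small with positive probability, and so is the independent finite sum preceding it. We take the law of $h$ conditioned on this event. It suffices to prove the almost sure assertion for the unconditioned $h$.

Apply the first inclusion in (2.2) with a base on whose members $(p,f)$ is bounded. It remains to show that, for a bounded Souslin set $\Gamma$ and $s>m$,
$$\dim\{z\in\Gamma\mid H(z)\notin\operatorname{int}H(\Gamma)\}\le s\quad\text{almost surely}.\tag{5.2}$$

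**Step 1: points in finitely many full cubes.** These points of $\Gamma$ form a set of dimension at most $s$. Otherwise, for some $k_0$, the points of $\Gamma$ lying in no full cube of level at least $k_0$ form a Souslin set carrying an $s'$-Frostman probability $\lambda$ with $s'>s$. The ratio $\lambda(R)/\rho_k^s$ attains a positive maximum over all $k$-cubes with $k\ge k_0$. Restrict $\lambda$ to a compact subset of $\Gamma\cap R$ carrying at least half the mass of a maximizing cube $R$, and divide by the maximum. This shows that $R$ is full, a contradiction.

**Step 2: exposed pairs.** Let $k$ be large, and let $\Gamma_k$ be the union of the supports of $\lambda_R$ over the full $k$-cubes. For a $(k-1)$-cube $Q\subset\mathbb R^n$, consider the compact set
$$S_Q:=H\big(\Gamma_k\cap(Q\times\mathbb R^m)\big).$$
Note that $r_k$ and $\rho_{k-1}$ are both $\rho_k^{1+o(1)}$. Choose an $(r_k/4)$-net of $B(0,k)\subset\mathbb R^m$ with at most $\rho_k^{-m-o(1)}$ points. For a point $v$ of the net, define two events:

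- $E_Q$: the set $S_Q$ contains a ball of radius $r_k$ whose center is within $k\rho_k$ of $v$;
- $F_Q$: the set $S_Q$ contains $B(v,r_k/2)$.

Call $(Q,v)$ *exposed* if $E_Q$ occurs and no $F_{Q'}$ occurs.

Fix $v$ and a color. Condition on all variables except the $\xi_Q$ of level $k-1$ and of that color. For these cubes, $S_Q=S_Q^0+\sigma_{k-1}\xi_Q$ with $S_Q^0$ fixed, so the sets $S_Q$ are independent. Put
$$V_Q:=\{v-w\mid B(w,r_k)\subset S_Q^0\}.$$
The event $E_Q$ says that $\sigma_{k-1}\xi_Q$ is within $k\rho_k$ of $V_Q$. The event $F_Q$ occurs whenever it is within $r_k/2$ of $V_Q$.

Since $k\rho_k/\sigma_{k-1}\to0$, the density of $\sigma_{k-1}\xi_Q$ varies by a bounded factor on each ball of radius $2k\rho_k$. Compare the balls of radii $2k\rho_k$ and $r_k/2$ about a maximal $k\rho_k$-separated subset of $V_Q$. This gives
$$\mathbb P(E_Q)\le C(k\rho_k/r_k)^m\,\mathbb P(F_Q)=\rho_k^{-o(1)}\mathbb P(F_Q).$$
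The expected number of exposed pairs with this $v$ and this color is thus at most
$$\rho_k^{-o(1)}\sum_Q\mathbb P(F_Q)\prod_{Q'\ne Q}\big(1-\mathbb P(F_{Q'})\big)\le\rho_k^{-o(1)},$$
because the sum is the probability that exactly one of these events $F_Q$ occurs. So the total number $N_k$ of exposed pairs satisfies $\mathbb EN_k\le\rho_k^{-m-o(1)}$. Since $s>m$,
$$\sum_kN_k(k\rho_{k-1})^s<\infty\quad\text{almost surely}.\tag{5.3}$$

**Step 3: covering.** Fix an outcome for which Lemma 5.1 and (5.3) hold. Suppose that $z=(x,y)\in\Gamma$ lies in a full $k$-cube with $k$ large, and that $H(z)\notin\operatorname{int}H(\Gamma)$. Take the $(k-1)$-cube $Q$ containing $x$ and a net point $v$ with $|H(z)-v|\le r_k/4$.

The event $E_Q$ occurs, by Lemma 5.1 and the Lipschitz continuity of $H$. No $F_{Q'}$ occurs, since otherwise $H(z)$ would be interior to $H(\Gamma)$. So $(Q,v)$ is exposed. The points $z$ associated with one pair form a set of diameter at most $k\rho_{k-1}$ for large $k$. By (5.3), the points of the set in (5.2) that lie in infinitely many full cubes have $s$-dimensional Hausdorff measure zero. Together with Step 1 this proves (5.2).

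The assertion on local optima follows from Proposition 2.3. For sharpness, let $\Omega\subset\mathbb R^m\times\{0\}\subset\mathbb R^n$ be a compact set of dimension $m$ and of $m$-dimensional measure zero, and let $f=0$. For every $C^1$ mapping $h$ the set $h(\Omega)$ is null. Hence every point of $\Omega$ is locally $(f+h,\{0\})$-optimal. △

## References

[1] C. J. Bishop and Y. Peres (2017). *Fractals in Probability and Analysis.* Cambridge University Press, Cambridge.

[2] T. Brunsch and H. Röglin (2015). Improved smoothed analysis of multiobjective optimization. *J. ACM* **62**; arXiv:1111.1546.

[3] A. Cohen, C. Pohoata and D. Zakharov (2024). Lower bounds for incidences. arXiv:2409.07658.

[4] D. Dąbrowski, M. Goering and T. Orponen (2024). On the dimension of $s$-Nikodým sets. Preprint.

[5] K. J. Falconer and T. C. O'Neil (1999). Convolutions and the geometry of multifractal measures. *Math. Nachr.* **204**, 61–82.

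[6] Y. He, C. Jian and Y. Liang (2026). Visibility problem in higher dimensions. arXiv:2609.35388.

[7] W. Hurewicz and H. Wallman (1941). *Dimension Theory.* Princeton University Press, Princeton.

[8] A. D. Ioffe (2007). A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* **335**, 882–901.

[9] J.-P. Kahane (1985). *Some Random Series of Functions*, 2nd edition. Cambridge University Press, Cambridge.

[10] A. S. Kechris (1995). *Classical Descriptive Set Theory.* Springer, New York.

[11] J. N. Mather (1973). Generic projections. *Ann. of Math.* **98**, 226–245.

[12] B. S. Mordukhovich (2006). Methods of variational analysis in multiobjective optimization. Research Report 2006 #6, Department of Mathematics, Wayne State University.

[13] B. S. Mordukhovich (2006). *Variational Analysis and Generalized Differentiation, I, II.* Springer, Berlin.

[14] T. Orponen (2026). Planar sets with large visible parts. arXiv:2606.29839.

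[15] Y. Peres and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102**, 193–251.

[16] E. Sawyer (1987). Families of plane curves having translates in a set of measure zero. *Mathematika* **34**, 69–76.

[17] P. Shmerkin and V. Suomala (2018). Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.* **251**.

[18] S. Smale (1973). Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In *Dynamical Systems*, pp. 531–544, Academic Press, New York.
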